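# Quadratic perturbations of the numerators make all weak solutions firm in tame multiobjective fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider fractional programs on $\mathbb R^n$ with $m$ objectives, whose data and ordering cone are definable in an o-minimal structure, for instance semialgebraic. The denominators are continuous and nonzero. No convexity, smoothness or constraint qualification is assumed. We prove that, after a generic polynomial of degree at most two is added to each numerator, every local weak solution is a firm solution of order $2\lceil m/2\rceil$. The solutions that are not firm of a given even order $k\ge2$ form a set of dimension at most $m-1-k$. Both bounds are attained. For every $m\ge2$, perturbations of degree one do not suffice for firmness of any order. The proof uses a version of Mann's theorem on sums of sets.

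**Keywords** Multiobjective fractional programming · Weak solutions · Firm solutions · Generic optimality conditions · O-minimal structures · Mann's theorem

**Mathematics Subject Classification** 90C32 · 90C29 · 90C31 · 03C64

## 1 Introduction

Optimality conditions for multiobjective fractional programming have been obtained under various relaxed convexity hypotheses, see, e.g., (Bector et al. 1993; Kim et al. 2005; Chen et al. 2024). Khanh and Tung (2015) dispensed with convexity and allowed non-Lipschitz data and a general ordering cone. Their necessary conditions hold at local weak solutions. Their sufficient conditions, which are finite dimensional, produce firm solutions of order 1 or 2. The gap between these notions cannot be closed for every problem. We ask whether it closes for almost every problem with given denominators and constraints, and at which order.

For scalar problems, generic second-order sufficiency goes back to Spingarn and Rockafellar (1979). Drusvyatskiy et al. (2016), extending Bolte et al. (2011), proved that a generic linear perturbation of a lower semicontinuous semialgebraic function has quadratic growth at all its local minimizers. For several smooth objectives, de Melo (1976), Wan (1978) and Lovison and Pecci (2014) studied the local Pareto sets of maps that are generic among all smooth maps.

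These results do not cover a class such as vectors of ratios of quadratic functions (Oliveira et al. 2013), in which only finitely many coefficients can be varied. Adding a linear term to a ratio leaves this class. Adding it to the numerator preserves the class, but linear perturbations of numerators can fail completely. A linear fractional program may have a segment of Pareto solutions with one common value, and this segment may survive every small change of the coefficients.

We show that degree two removes all such degeneracy. For definable problems on $\mathbb R^n$ with continuous nonzero denominators, a generic quadratic perturbation of the numerators makes every local weak solution firm of order $2\lceil m/2\rceil$ (Theorem 5.1). Thus the required order grows with $m$, while the required degree is the same for all $m\ge 2$, however nonsmooth the denominators are.

As in the method of Dinkelbach (1967), we fix the value $y\in\mathbb R^m$ of the objective. Since $y$ has $m$ components, the degenerate perturbations for a fixed $y$ must be shown to have codimension at least $m+1$. Differentiating a family of degenerate problems gives linear conditions on its tangent space, an idea from the theory of generic projections (Mather 1973; Beheshti and Eisenbud 2010). Here these conditions may be too few. We obtain more by a second differentiation, and count the two kinds together with the addition theorem of Mann (1942), applied to orders of vanishing.

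The paper is organized as follows. Section 2 contains the problem and the basic notions. Auxiliary results on derivatives and on sums of sets are proved in Sect. 3. Section 4 gives the codimension estimate. Generic firmness, optimality conditions and examples are presented in Sect. 5.

## 2 Preliminaries

Let $C\subseteq\mathbb R^m$ be a closed convex pointed cone with nonempty interior, and $S\subseteq\mathbb R^n$ a feasible set, for example $S=\{x\mid h(x)\in-K\}$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most two, and $N:=\dim\mathcal P$. Its subspaces of affine and of constant maps are denoted by $\mathcal P_1$ and $\mathbb R^m$. For $p\in\mathcal P$, consider

$$\min\ \varphi_p(x):=\left(\frac{f_1(x)+p_1(x)}{g_1(x)},\dots,\frac{f_m(x)+p_m(x)}{g_m(x)}\right)\quad\text{s.t. } x\in S. \tag{P$_p$}$$

**Definition 2.1** (see Khanh and Tung 2015) Let $x_0\in S$.

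(i) $x_0$ is a local weak solution if $\varphi_p(x)-\varphi_p(x_0)\notin-\operatorname{int}C$ for all $x\in S$ near $x_0$. It is a local Pareto solution if the same holds with $-C\setminus\{0\}$ in place of $-\operatorname{int}C$.

(ii) $x_0$ is a local firm solution of order $k$ if, for some $\gamma>0$ and all $x\in S$ near $x_0$,
$$\operatorname{dist}(\varphi_p(x)-\varphi_p(x_0),-C)\ge\gamma\|x-x_0\|^k.$$

The corresponding sets are $\mathrm{LWE}(p)$, $\mathrm{LE}(p)$ and $\mathrm{LFE}(k,p)$. One has
$$\mathrm{LFE}(k,p)\subseteq\mathrm{LFE}(k+1,p)\subseteq\mathrm{LE}(p)\subseteq\mathrm{LWE}(p).$$

Fix $e\in\operatorname{int}C$. With $C^*$ the positive polar cone, set
$$\Lambda:=\{\lambda\in C^*\mid\langle\lambda,e\rangle=1\},\qquad \xi(z):=\max_{\lambda\in\Lambda}\langle\lambda,z\rangle .$$
The set $\Lambda$ is compact, $\xi(z)<0$ exactly when $z\in-\operatorname{int}C$, and $\max\{\xi,0\}$ lies between two positive multiples of $\operatorname{dist}(\cdot,-C)$. Hence weak and firm solutions are characterized by $\xi(\varphi_p(x)-\varphi_p(x_0))\ge0$ and by $\xi(\varphi_p(x)-\varphi_p(x_0))\ge\gamma\|x-x_0\|^k$, respectively.

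"Definable" refers to a fixed o-minimal structure on the real field, and allows real parameters. Our standing assumption is the following.

**(A)** $S$, $C$ and $f_i,g_i:S\to\mathbb R$ are definable, and each $g_i$ is continuous and nonzero on $S$.

The numerators may be discontinuous, and $S$ need not be closed. We use the following facts (van den Dries 1998; van den Dries and Miller 1996).

- **(O1)** First-order formulas in definable data define definable sets. Definable families of nonempty sets have definable selections.
- **(O2)** A definable function of $t>0$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$.
- **(O3)** For finite $r$, a definable map on an open set is $C^r$, with derivative of locally constant rank, on a dense open subset. A definable set of dimension $d$ contains the image of an open box of $\mathbb R^d$ under a definable $C^r$ embedding.
- **(O4)** For nonempty definable $X$, $\dim(\operatorname{cl}X\setminus X)<\dim X$. If all fibers of a definable surjection $X\to Y$ have dimension $d$, then $\dim X=\dim Y+d$. Fiber dimension is a definable function, and discrete definable sets are finite.

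A property holds for *generic* $p$ if it holds outside a definable set of dimension less than $N$. It then holds on an open dense set of full measure. A negative upper bound on a dimension means that the set is empty.

The germs at $0^+$ of definable functions of $t$ form a field with a valuation $\operatorname{ord}$, which takes values in an ordered abelian group. For nonzero germs, $\operatorname{ord}(ab)=\operatorname{ord}a+\operatorname{ord}b$, and $\operatorname{ord}a>\operatorname{ord}b$ means $a=o(b)$. We identify the integer $i$ with $\operatorname{ord}t^i$. Orders need not be integers.

Two germs of the same order have a finite nonzero limiting ratio. Consequently, for a finite-dimensional real space of germs, its dimension modulo $o(t^i)$ equals the number of distinct orders $\le i$ taken by its nonzero elements.

## 3 Derivatives of definable families and sums of sets

The first two propositions are of a standard kind. We prove them in the form needed later.

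**Proposition 3.1** *Let $\Theta\subseteq\mathbb R^d$ be an open box, $l\ge0$ an integer, and $R:\Theta\times\,]0,t_0[\,\to\mathbb R$ definable, with $R(\theta,t)=o(t^l)$ for each $\theta$. After shrinking $\Theta$ and $t_0$, the function $R$ is $C^1$ and $\partial_\theta R(\theta,t)=o(t^l)$ for each $\theta$. If $l\ge1$, then also $\partial_tR(\theta,t)=o(t^{l-1})$.*

*Proof* The set where $R$ is not $C^1$ has dimension at most $d$. By (O4), its closure misses a point of $\Theta\times\{0\}$. So $R$ is $C^1$ after shrinking.

Put $Q:=R/t^l$ and fix a coordinate $\theta_a$. Suppose that $\lim_{t\downarrow0}\partial_aQ$ is nonzero, say positive, on some box. By Baire's theorem, there are $\delta>0$ and a smaller box on which $\partial_aQ\ge\delta$ for all $0<t<\delta$. Integrating in $\theta_a$ contradicts $Q\to0$. Hence the definable set on which this limit is nonzero is nowhere dense, and we can avoid it.

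The last assertion follows from (O2) and l'Hôpital's rule. □

Below, $\partial$ applied to a function alone denotes the subdifferential of Clarke (1983).

**Proposition 3.2** *Let $V=\inf_xH_x$, where the $H_x$ are locally Lipschitz on an open set. If $V$ is differentiable at $\zeta$, there are $x^\nu$, $\zeta^\nu\to\zeta$ and $w^\nu\in\partial H_{x^\nu}(\zeta^\nu)$ such that $w^\nu\to\nabla V(\zeta)$ and $\limsup H_{x^\nu}(\zeta^\nu)\le V(\zeta)$.*

*Proof* Put $w:=\nabla V(\zeta)$. Given $\epsilon>0$, choose $0<\delta<\epsilon$ such that
$$V(\zeta')\ge V(\zeta)+\langle w,\zeta'-\zeta\rangle-\epsilon\|\zeta'-\zeta\|\quad\text{for }\|\zeta'-\zeta\|\le\delta.$$
Choose $x$ with $H_x(\zeta)<V(\zeta)+\epsilon\delta$. The function
$$\zeta'\mapsto H_x(\zeta')-\langle w,\zeta'-\zeta\rangle+2\epsilon\|\zeta'-\zeta\|$$
is smaller at the center of this ball than anywhere on its boundary. At an interior minimizer, $H_x$ has a subgradient within $2\epsilon$ of $w$, and $H_x\le V(\zeta)+\epsilon\delta+\|w\|\delta$. Let $\epsilon\to0$. □

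Now let $\Gamma$ be an ordered abelian group containing $\mathbb Z$. For finite $D\subseteq\Gamma$ and $\gamma\in\Gamma$, let $D(\gamma)$ be the number of elements $a\in D$ with $0<a\le\gamma$. For sets of integers, the next result is a case of the theorem of Mann (1942), in the form given by Dyson (1945). The proof is Dyson's, adapted to nonintegral elements.

**Proposition 3.3** *Let $A,B$ be finite sets of nonnegative elements of $\Gamma$, both containing $0$. If $A(i)+B(i)\ge i$ for $i=1,\dots,l$, then $(A+B)(l)\ge l$.*

*Proof* We use induction on $l$ and, for fixed $l$, on the cardinality of $B$. The cases $l=0$ and $B=\{0\}$ are trivial. Otherwise, let $a$ be the least element of $A$ with $a+B\not\subseteq A$. It exists because $\max A$ has this property. Set
$$A':=A\cup(a+B),\qquad B':=\{b\in B\mid a+b\in A\}.$$
Then $0\in B'\subsetneq B$ and $A'+B'\subseteq A+B$. It suffices to verify the hypothesis for $A',B'$.

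Fix $1\le i\le l$. Each $b\in B\setminus B'$ with $b\le i-a$ contributes the new element $a+b\le i$ to $A'$. Hence
$$A'(i)+B'(i)\ge A(i)+B(i-a).$$
If $B(i-a)=B(i)$, we are done. Otherwise, let $b$ be the least positive element of $B$ with $i-a<b\le i$. Let $j$ be the integer with $j-1<b\le j$. Then $1\le j\le i$ and $B(i-a)\ge B(j-1)$.

Every $a'\in A$ with $a'\le i-j$ satisfies $a'<a$, so that $a'+B\subseteq A$. By induction on $l$,
$$A(i-j)=(A+B)(i-j)\ge i-j.$$
Including $a'=0$, the sums $a'+b$ thus give at least $i-j+1$ elements of $A$ in $]j-1,i]$. Therefore
$$A(i)+B(i-a)\ge A(j-1)+B(j-1)+i-j+1\ge i.\qquad\square$$

**Proposition 3.4** *Let $A,B$ be finite sets of nonnegative elements of $\Gamma$, with $0\in A$ and $0,1\in B$. Put $W:=A+B+B$. If $(A+B)(l)<l$ for an integer $l\ge1$, there is an integer $i$, $2\le i\le l$, such that*
$$A(i)<i,\qquad W(i)-A(i)\ge B(i)+1.$$

*Proof* We may take $l$ minimal. Then $(A+B)(i)\ge i$ for $i<l$, and $(A+B)(l)=l-1$. Some integer in $[1,l]$ is missing from $A+B$, and the least such integer belongs to $W$. Hence $W(i)\ge i$ for all $i\le l$.

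By Proposition 3.3, $A(i)+B(i)<i$ for some $1\le i\le l$. Since $B(1)\ge1$, we have $i\ge2$. Both inequalities follow. □

## 4 Codimension of the degenerate perturbations

In this section, we allow the more general objective $\varphi_p(x)=\Phi(x,p(x))$, under the following assumption.

**(H)** $S$, $C$ and $\Phi:S\times\mathbb R^m\to\mathbb R^m$ are definable. The derivative $D_z\Phi(x,z)$ exists, is invertible, and is continuous on $S\times\mathbb R^m$.

Under (A), the map $\Phi(x,z):=((f_i(x)+z_i)/g_i(x))_i$ satisfies (H).

Let $\mathcal D_k(y)$ be the set of $p\in\mathcal P$ for which some $x_0\in\mathrm{LWE}(p)\setminus\mathrm{LFE}(k,p)$ has value $\varphi_p(x_0)=y$. These sets form a definable family in $y$.

**Theorem 4.1** *Assume* (H). *For every $y\in\mathbb R^m$, the following assertions hold.*

(i) *If $2\le k\le m+1$, then $\dim\mathcal D_k(y)\le N-k$.*

(ii) *If $k$ is even and $2\le k\le m$, then $\dim\mathcal D_k(y)\le N-k-1$.*

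### 4.1 Arcs of multipliers

Fix $y$ and $k\ge2$. Suppose that $\mathcal D\subseteq\mathcal D_k(y)$ is definable and has dimension $N-\kappa$, with $\kappa\le m$.

For each $p\in\mathcal D$, there are a local weak solution $x_0$ of value $y$ and feasible points $x^\nu\to x_0$, $x^\nu\ne x_0$, with
$$\xi(\varphi_p(x^\nu)-y)=o(\|x^\nu-x_0\|^k).$$
Along a subsequence, one fixed coordinate of $x^\nu-x_0$, taken with a fixed sign, is at least $\|x^\nu-x_0\|/\sqrt n$. Select definably $x_0$, a radius of optimality, the coordinate and the sign.

By (O3), after permuting and reflecting coordinates, we obtain:

- an open box $\Theta\subseteq\mathbb R^{N-\kappa}$;
- a definable $C^{k+2}$ embedding $\theta\mapsto p_\theta$ of $\Theta$ into $\mathcal D$;
- a definable $C^{k+2}$ map $\theta\mapsto x_\theta\in S$, with values in an open ball $U$.

Write $s_\theta$ for the first coordinate of $x_\theta$, and $F_\theta(x):=\xi(\varphi_{p_\theta}(x)-y)$. For each $\theta$,
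$$\Phi(x_\theta,p_\theta(x_\theta))=y,\qquad F_\theta\ge0\ \text{ on } S\cap U. \tag{1}$$
Moreover, there are $x^\nu\in S\cap U$ with
$$x^\nu\to x_\theta,\qquad t_\nu:=x_1^\nu-s_\theta>0,\qquad F_\theta(x^\nu)=o(t_\nu^k). \tag{2}$$

Fix one $\bar\theta$, and put $\bar z:=p_{\bar\theta}(x_{\bar\theta})$ and $d:=D_z\Phi(x_{\bar\theta},\bar z)^{-1}e$. By (H), we can choose a ball $Z$ around $\bar z$, and shrink $U$ and $\Theta$, so that $p_\theta(U)\subseteq Z$ and
$$D_z\Phi(x,z)^T\lambda\in M:=\{\mu\mid\|\mu\|\le c_M,\ \tfrac12\le\langle\mu,d\rangle\le2\}$$
for all $x\in S\cap U$, $z\in Z$, $\lambda\in\Lambda$, with some constant $c_M$. By the mean value theorem, for $x\in S\cap U$ and $z,\,z+\eta d\in Z$,
$$\xi(\Phi(x,z+\eta d)-y)-\xi(\Phi(x,z)-y)\quad\text{lies between }\eta/2\text{ and }2\eta. \tag{3}$$

For $\omega\in\mathbb R^{N-\kappa}$, let $\partial_\omega$ denote differentiation with respect to $\theta$ in the direction $\omega$.

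**Lemma 4.1** *After shrinking $\Theta$, there are definable $C^1$ maps $x(\theta,t)\in\mathbb R^n$ and $\mu(\theta,t)\in M$ on $\Theta\times\,]0,t_0[$ such that, for all $\theta$ and $\omega$, as $t\downarrow0$:*

(i) *$x\to x_\theta$, $\ x_1-s_\theta=t+o(t)$, $\ \partial_\omega x\to\partial_\omega x_\theta$, and $\partial_\omega\mu$ is bounded;*

(ii) *$\langle\mu,(\partial_\omega p_\theta)(x)\rangle=o(t^{k-1})$, and this expression is $o(t^k)$ if $\partial_\omega s_\theta=0$.*

*Proof* Define
$$V(\theta,t):=\inf_{x\in S\cap U}\big\{F_\theta(x)+|x_1-s_\theta-t|+t^k\|x-x_\theta\|^2\big\}.$$
By (1), (2) and (O2), $0\le V=o(t^k)$. By Proposition 3.1, we may assume that $V$ is $C^1$, with $\partial_\theta V=o(t^k)$ and $\partial_tV=o(t^{k-1})$.

Apply Proposition 3.2 in the variable $(\theta,t)$, use Clarke's sum and chain rules, and pass to a convergent subsequence. For each $(\theta,t)$, this gives $x\in\operatorname{cl}U$, $\mu\in M$ and $\sigma\in[-1,1]$ such that, for all $\omega$,
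$$\begin{aligned}
&|x_1-s_\theta-t|+t^k\|x-x_\theta\|^2\le V,\\
&\partial_\omega V=\langle\mu,(\partial_\omega p_\theta)(x)\rangle+\sigma\,\partial_\omega s_\theta-2t^k\langle x-x_\theta,\partial_\omega x_\theta\rangle,\\
&\partial_tV=\sigma+kt^{k-1}\|x-x_\theta\|^2 .
\end{aligned}$$
Choose $x,\mu,\sigma$ definably. The first line gives the first two assertions of (i). The third line then gives $\sigma=o(t^{k-1})$, and the second gives (ii).

Finally, apply Proposition 3.1 with $l=0$ to $x-x_\theta$ and to $\mu-\mu(\theta,0^+)$. The limit $\mu(\theta,0^+)$ is definable, hence $C^1$ after shrinking. This yields the rest of (i). □

For fixed $\theta$, define a linear map from $\mathcal P$ to germs by
$$L(q):=\langle\mu(\theta,t),q(x(\theta,t))\rangle .$$
Set $E:=L(\mathbb R^m)$, and let $T:=\{\partial_\omega p_\theta\mid\omega\in\mathbb R^{N-\kappa}\}$. The subspace $T$ has codimension $\kappa$ in $\mathcal P$, and
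$$L(q)=o(t^{k-1})\quad\text{for }q\in T. \tag{4}$$

### 4.2 A rank estimate

The following lemma is the main step.

**Lemma 4.2** *After shrinking $\Theta$ further, for every $\theta$ the space $L(\mathcal P_1)$ has dimension at least $k$ modulo $o(t^{k-1})$.*

*Proof* Let $\Omega:=\{\omega\mid\partial_\omega p_\theta\in\mathbb R^m\}$ and $j:=\dim\Omega=\dim(T\cap\mathbb R^m)$. After shrinking, $j$ is constant and $\theta\mapsto x_\theta$ has constant rank.

*Step 1. The map $\omega\mapsto\partial_\omega x_\theta$ is injective on $\Omega$.*

If $\partial_\omega x_\theta=0$, then $\omega$ is tangent to a curve along which $x_\theta$ is constant. Differentiating the equality in (1) along this curve, and using (H), gives $(\partial_\omega p_\theta)(x_\theta)=0$. For $\omega\in\Omega$, the polynomial $\partial_\omega p_\theta$ is constant, so it vanishes. Since $\theta\mapsto p_\theta$ is an embedding, $\omega=0$.

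*Step 2. A second differentiation.*

For fixed $q\in\mathcal P$, put
$$L_\omega(q):=\partial_\omega[L(q)]=\langle\partial_\omega\mu,q(x)\rangle+\langle\mu,q'(x)\,\partial_\omega x\rangle .$$
We claim that, after shrinking, for all $\omega\in\Omega$,
$$L_\omega(q)\in E+o(t^{k-1})\quad\text{for }q\in T, \tag{5}$$
$$L_\omega(c)\in E+o(t^i)\quad\text{if }c\in\mathbb R^m,\ 1\le i\le k-1,\ L(c)=o(t^i). \tag{6}$$

Apply Proposition 3.1 to $L(\partial_ap_\theta)$, for each coordinate $\theta_a$. This gives
$$L_\omega(\partial_ap_\theta)+L(\partial_\omega\partial_ap_\theta)=o(t^{k-1}).$$
As $j$ is constant, $\omega$ extends locally to a $C^1$ vector field with $\partial_{\omega(\theta)}p_\theta\in\mathbb R^m$. Differentiating this inclusion in $\theta_a$ shows that $\partial_\omega\partial_ap_\theta\in T+\mathbb R^m$. Together with (4), this proves (5).

For each $i$, the spaces $\{c\in\mathbb R^m\mid L(c)=o(t^i)\}$ form a definable family in $\theta$. On a smaller box, they have a definable $C^1$ basis. For a basis vector $c(\theta)$, Proposition 3.1 gives
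$$L_\omega(c(\theta))+L(\partial_\omega c(\theta))=o(t^i).$$
This proves (6).

*Step 3. Counting orders.*

Fix $\theta$, and suppose that the assertion of the lemma fails. Let $A$ be the set of orders of the nonzero germs in $E$. Let $B$ be the set of orders of the nonzero germs $\rho(x(\theta,t))$, where $\rho:\mathbb R^n\to\mathbb R$ is affine. Both sets are finite and consist of nonnegative elements.

We have $0\in A$, since $\langle\mu,d\rangle\ge\frac12$. We have $0,1\in B$, by taking $\rho=1$ and $\rho=u$, where
$$u(x):=x_1-s_\theta .$$
Every element of $A+B$ is the order of a germ in $L(\mathcal P_1)$. Every element of $W:=A+B+B$ is the order of a germ in $L(\mathcal P)$.

Our supposition implies $(A+B)(k-1)<k-1$. Take $i$, with $2\le i\le k-1$, from Proposition 3.4. Let $r$ be the least positive integer not in $A$. Then $r\le i$, since $A(i)<i$. Choose $c_0\in\mathbb R^m$ with $\operatorname{ord}L(c_0)=r-1$.

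We define three subspaces of $\mathcal P$.

- $D_0$ is a complement of $T\cap\mathbb R^m$ in $\mathbb R^m$. Thus $\dim D_0=m-j$.
- For each element of $W\setminus A$ in $]0,i]$, choose $q\in\mathcal P$ such that $L(q)$ has that order. Let $D_1$ be the span of these polynomials. Then $\dim D_1\ge B(i)+1$. For $0\ne q\in D_1$, the order of $L(q)$ is at most $i$ and is not in $A$.
- Among the affine functions vanishing at $x_\theta$, those with $\rho(x(\theta,t))=o(t^{i-1})$ form a subspace of codimension $B(i-1)\le B(i)$. By Step 1, this subspace contains a subspace $\mathcal R$, of dimension at least $j-B(i)$, such that every nonzero $\rho\in\mathcal R$ has $\rho'(\partial_\omega x_\theta)\ne0$ for some $\omega\in\Omega$. Put $D_2:=\{c_0u\rho\mid\rho\in\mathcal R\}$.

The three dimensions add up to at least $m+1$.

*Step 4. These subspaces are independent modulo $T$.*

Let $q=c+q_1+q_2\in T$, with $c\in D_0$, $q_1\in D_1$ and $q_2=c_0u\rho\in D_2$. Along the arc $x(\theta,t)$, we have $q_2=o(t^i)$. By (4), $L(q_1)\in E+o(t^i)$, which forces $q_1=0$.

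Hence $L(c)=o(t^i)$. By (5) and (6), $L_\omega(q_2)\in E+o(t^i)$ for every $\omega\in\Omega$. On the other hand,
$$L_\omega(q_2)=\langle\partial_\omega\mu,c_0\rangle\,u(x)\rho(x)+L(c_0)\,\rho(x)\,\partial_\omega x_1+L(c_0)\,u(x)\,\rho'(\partial_\omega x).$$
The first term is $o(t^i)$, hence $o(t^r)$. The second is $o(t^{r+i-2})$, hence also $o(t^r)$.

If $\rho\ne0$, choose $\omega\in\Omega$ with $\rho'(\partial_\omega x_\theta)\ne0$. By Lemma 4.1(i), the third term then has order exactly $r$. As $r\le i$, the space $E$ contains a germ of order $r$, contrary to $r\notin A$. So $q_2=0$, and then $c\in T\cap D_0=\{0\}$.

It follows that $\kappa\ge m+1$, which contradicts $\kappa\le m$. □

### 4.3 Proof of Theorem 4.1

(i) Suppose that $\mathcal D:=\mathcal D_k(y)$ has codimension $\kappa<k$. Then $\kappa\le m$. By Lemma 4.2, the map $L$ has rank at least $k$ modulo $o(t^{k-1})$. By (4), its kernel contains $T$. Hence $\kappa\ge k$, a contradiction.

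(ii) Suppose that the assertion fails. By (i), applied to $k$ and to $k+1$, the set $\mathcal D:=\mathcal D_k(y)\setminus\mathcal D_{k+1}(y)$ has codimension exactly $k$. Apply Sects. 4.1 and 4.2 to this set, and fix $\theta$. The point $x_\theta$ is a firm solution of order $k+1$.

Let $\mathcal P'$ be the space of polynomial maps $\mathbb R^{n-1}\to\mathbb R^m$ of degree at most two. The restriction $q\mapsto q(s_\theta,\cdot)$ maps $\mathcal P$ onto $\mathcal P'$, with kernel $u\mathcal P_1$. We claim that
$$\Psi(\vartheta,\eta):=\big(s_\vartheta,\ p_\vartheta(s_\vartheta,\cdot)+\eta d\big)\in\mathbb R\times\mathcal P'$$
is a submersion at $(\theta,0)$.

A vector $(\omega,\beta)$ in the kernel of its derivative satisfies $\partial_\omega s_\theta=0$ and $\partial_\omega p_\theta+\beta d\in u\mathcal P_1$. Apply $L$ and let $t\downarrow0$. From (4) and $\langle\mu,d\rangle\ge\frac12$, we get $\beta=0$. Thus $\partial_\omega p_\theta\in u\mathcal P_1$, and $L(\partial_\omega p_\theta)=o(t^k)$ by Lemma 4.1(ii).

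Since $u(x(\theta,t))$ has order 1, Lemma 4.2 shows that $L$ has rank at least $k$ on $u\mathcal P_1$ modulo $o(t^k)$. So the kernel of the derivative has dimension at most $\dim\mathcal P_1-k$. The rank of the derivative is therefore at least
$$(N-k+1)-(\dim\mathcal P_1-k)=1+\dim\mathcal P'.$$
This proves the claim.

Consequently, there are $C^{k+2}$ functions $\vartheta(t)$ and $\eta(t)$, defined for small $t$ of either sign, with $\vartheta(0)=\theta$, $\eta(0)=0$, and
$$s_{\vartheta(t)}=s_\theta+t,\qquad p_\theta=p_{\vartheta(t)}+\eta(t)d\quad\text{on the hyperplane }x_1=s_\theta+t.$$
By (3), on the part of $S\cap U$ in this hyperplane, $F_\theta-F_{\vartheta(t)}$ lies between $\eta(t)/2$ and $2\eta(t)$. Evaluating at $x_{\vartheta(t)}$ and using (1), we obtain
$$\eta(t)\ge0,\qquad F_\theta(x_{\vartheta(t)})\le2\eta(t). \tag{7}$$
Evaluating at the points $x^\nu$ of (2), we obtain $\eta(t_\nu)\le2F_\theta(x^\nu)=o(t_\nu^k)$.

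Hence the Taylor coefficients of $\eta$ at $0$ vanish up to order $k$. The next one vanishes as well, because $k+1$ is odd and $\eta\ge0$. By (7),
$$F_\theta(x_{\vartheta(t)})=O(|t|^{k+2}).$$
But $x_{\vartheta(t)}\to x_\theta$ and $\|x_{\vartheta(t)}-x_\theta\|\ge|t|$. This contradicts firmness of order $k+1$. □

## 5 Generic firmness and optimality conditions

Set $k_m:=2\lceil m/2\rceil$.

**Theorem 5.1** (Generic firmness) *Assume* (A). *For generic $p\in\mathcal P$,*
$$\mathrm{LWE}(p)=\mathrm{LE}(p)=\mathrm{LFE}(k_m,p),$$
*and, for every even $k\ge2$,*
$$\dim\big(\mathrm{LWE}(p)\setminus\mathrm{LFE}(k,p)\big)\le m-1-k.$$
*The same conclusions hold for $\varphi_p(x)=\Phi(x,p(x))$ under* (H).

*Proof* Let $k$ be even, $2\le k\le k_m$. Put $\kappa:=k+1$ if $k\le m$, and $\kappa:=m+1$ if $k=m+1$. By Theorem 4.1 and (O4),
$$\dim\{(y,p)\mid p\in\mathcal D_k(y)\}\le m+N-\kappa .$$
Hence, for generic $p$, the set $\varphi_p(\mathrm{LWE}(p)\setminus\mathrm{LFE}(k,p))$ has dimension at most $m-\kappa$. For $k=k_m$, we have $\kappa=m+1$, so this set is empty. This proves the equalities, and the inequality for $k\ge k_m$.

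A firm solution is isolated among the feasible points with the same value. So, for these $p$, the fibers of $\varphi_p$ on $\mathrm{LWE}(p)$ are discrete, hence finite. By (O4), $\varphi_p$ preserves the dimension of definable subsets of $\mathrm{LWE}(p)$. This proves the inequality for $k<k_m$. □

Since generic perturbations are dense, $p$ can be chosen arbitrarily small and with strictly convex components. Convex numerators then remain convex.

**Corollary 5.1** *Fix $S$, $C$ and the denominators as in* (A), *and integers $d_1,\dots,d_m\ge2$. The conclusions of Theorem 5.1 hold for the ratios $f_i/g_i$, for all polynomial numerators with $\deg f_i\le d_i$ outside a definable set of smaller dimension in their coefficient space.*

*Proof* The exceptional set is definable. By Theorem 5.1, it meets every translate of $\mathcal P$ in a set of dimension less than $N$. Apply (O4). □

In particular, the corollary covers ratios of quadratic functions on any semialgebraic feasible set on which the denominators do not vanish.

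We now state the resulting optimality condition. For $v$ in the contingent cone $T(S,x_0)$, consider the lower derivative of the type introduced by Studniarski (1986):
$$d^k_p(x_0,v):=\liminf_{\substack{t\downarrow0,\ v'\to v\\ x_0+tv'\in S}}\frac{\xi\big(\varphi_p(x_0+tv')-\varphi_p(x_0)\big)}{t^k}.$$

**Theorem 5.2** (Necessary and sufficient condition) *Assume* (A). *For generic $p$, a point $x_0\in S$ is a local weak solution of* $(\mathrm P_p)$ *if and only if*
$$d^{k_m}_p(x_0,v)>0\quad\text{for all }v\in T(S,x_0)\setminus\{0\}.$$
*Moreover, the same condition of order two holds at all local weak solutions outside a set of dimension at most $m-3$.*

*Proof* If $x_0$ is firm of order $k$, then $d_p^k(x_0,v)\ge\gamma\|v\|^k$ for some $\gamma>0$. If it is not, there are feasible $x^\nu\to x_0$, $x^\nu\ne x_0$, with
$$\xi(\varphi_p(x^\nu)-\varphi_p(x_0))\le\|x^\nu-x_0\|^k/\nu.$$
Any cluster point $v$ of $(x^\nu-x_0)/\|x^\nu-x_0\|$ then satisfies $d_p^k(x_0,v)\le0$. So the condition of order $k$ is equivalent to firmness of order $k$. Apply Theorem 5.1. □

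In the following examples, $C=\mathbb R^m_+$. The first, based on the normal forms of Morin (1965), shows that the order and the dimensions in Theorem 5.1 are optimal.

**Example 5.1** Let $k$ be even, $0\le k\le m-1$. On the closed unit ball of $\mathbb R^m$, with coordinates $(t,w_1,\dots,w_{m-1})$, put
$$\varphi_i=w_i\quad(i<m),\qquad \varphi_m=t^{k+2}+\sum_{i=1}^kw_it^i-\sum_{i=1}^{m-1}w_i .$$
Take any nonvanishing polynomial denominators $g_i$, and $f_i:=g_i\varphi_i$.

For small $p$, use $t$ and $v_i:=(\varphi_p)_i$, $i<m$, as coordinates near the origin. Write $(\varphi_p)_m=\psi_p(t,v)$. Then $\psi_p$ depends smoothly on $p$, and $\partial\psi_p/\partial v_i<0$ near the origin. Consider the equations
$$\partial_t^l\psi_p(t,v)=0,\qquad l=1,\dots,k+1.$$
At $p=0$, $(t,v)=0$, they hold and have an invertible Jacobian with respect to $(t,v_1,\dots,v_k)$. So, for every small $p$, they define a manifold of dimension $m-1-k$ near the origin.

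At a point $(t^0,v^0)$ of this manifold, $\psi_p(t,v^0)-\psi_p(t^0,v^0)$ is asymptotic to a positive multiple of $(t-t^0)^{k+2}$. Decreasing the $v_i$ increases $\psi_p$. Thus the point is a local weak solution, and it is not firm of order $k+1$.

Taking $k=k_m-2$ shows that $k_m$ cannot be lowered. For $m\ge3$ and $k=2$, no sufficient condition that implies firmness of order two can hold at all local weak solutions, for any small $p$.

The next example shows that degree two is necessary for every $m\ge2$, even if the denominators are perturbed too. Degenerate efficient sets of linear fractional programs have long been observed, see, e.g., Kornbluth and Steuer (1981).

**Example 5.2** Let $m\ge2$, $S=[-\frac12,\frac12]^2$, and
$$\varphi_1=\frac{x_2}{1+x_1},\qquad\varphi_2=\frac{-x_2}{1-x_1},\qquad\varphi_i=x_1\quad(i\ge3).$$
Add small affine functions to all numerators and denominators, and call the results $f_i,g_i$. The functions $f_1,g_1,g_2$ form a basis of the affine functions on $\mathbb R^2$. Hence there are $\beta$ near $1$ and $y_1,y_2$ near $0$ such that
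$$\beta(f_1-y_1g_1)+(f_2-y_2g_2)\equiv0 .$$
So the first two ratios are never both smaller than $y_1$ and $y_2$. They equal $y_1$ and $y_2$ on the line $f_1=y_1g_1$, which is close to the line $x_2=0$.

Every point of this line in $\operatorname{int}S$ is therefore a weak solution. Moving along the line toward smaller $x_1$ increases no objective. Thus none of these solutions is firm of any order.

Finally, a higher degree in one variable need not compensate for missing quadratic terms in the others.

**Example 5.3** Let $m\ge2$ and $S=\{(s,w)\in\mathbb R\times\mathbb R^m\mid |s|\le\frac12,\ \sum_iw_i\ge0\}$. Take $f_i=w_i$ and $g_i=1+s^{i-1}$. Perturb the vector of numerators by $Gw+p(s)$, where $G$ is a small matrix and the $p_i$ are arbitrary polynomials of degree less than $m$.

The vector $\mu:=(I+G)^{-T}(1,\dots,1)$ has positive components. The $g_i$ form a basis of the polynomials of degree less than $m$, so there is $y$ with $\sum_i\mu_iy_ig_i=\sum_i\mu_ip_i$. Put
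$$q(s,w):=(I+G)w+p(s)-(y_ig_i(s))_i.$$
Then $\langle\mu,q\rangle=\sum_iw_i\ge0$ on $S$. The equation $q=0$ therefore defines a feasible curve of Pareto solutions, parametrized by $s$ and all of value $y$. None of them is firm of any order.

## 6 Conclusion

For definable multiobjective fractional programs on $\mathbb R^n$ with continuous nonzero denominators, generic quadratic perturbations of the numerators make the local weak, Pareto and firm solutions coincide. The optimal order of firmness is $2\lceil m/2\rceil$, and two is the least sufficient degree for every $m\ge2$. With at most two objectives, a second-order condition generically characterizes all local weak solutions. With more objectives, it does so outside a set of dimension at most $m-3$. Finite dimensionality and definability are used throughout the proof, and no claim is made for general normed spaces.
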